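# A Short Convergence Proof for the Descent Algorithm Based on Kolmogorov's Criterion

Claude

*Autonomous unpublished manuscript*

A short proof is given of Opfer's theorem that his descent algorithm produces best approximations from a closed convex set of finite dimension. For his first step rule no further hypothesis is needed, and the squared error exceeds its minimum by $O(1/j)$ after $j$ steps. His second rule contains free parameters $\theta_j\in\,]0,1[$. The same proof covers it when $\sum\theta_j(1-\theta_j)=\infty$, and convergence can fail for every other parameter sequence.

Wir geben einen kurzen Beweis des Konvergenzsatzes für Opfers Abstiegsverfahren auf abgeschlossenen konvexen Mengen endlicher Dimension. Bei der ersten Schrittweitenregel liegt das Fehlerquadrat nach $j$ Schritten um $O(1/j)$ über seinem Minimum. Die zweite Regel enthält freie Parameter $\theta_j\in\,]0,1[$. Für sie gilt derselbe Beweis, falls $\sum\theta_j(1-\theta_j)=\infty$ ist; bei jeder anderen Parameterfolge kann das Verfahren versagen.

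## 1. Introduction

Krabs [6] derived from Kolmogorov's criterion a descent method for discrete linear Chebyshev approximation. Opfer [7] extended it to convex classes of functions with values in a unitary space. His main result [7, Theorem 5] says that the errors tend to the minimal distance and that the iterates have accumulation points, all of which are best approximations. A related method in normed spaces is due to Schultz [10].

The only proof of this theorem known to us is the original one (the full texts of [6, 10] were not available to us). It computes the step length from the roots of a family of quadratics and uses the continuity of these roots. Next it shows that a tolerance $\delta_j$ tends to zero. Finally it extracts subsequences and passes to the limit in Kolmogorov's criterion, which requires comparing minima over varying sets of nearly extreme points.

We replace this last stage by one observation: *whenever the algorithm halves $\delta_j$, the squared error is already within a constant multiple of $\delta_j$ of its minimum.* This follows by expanding a square. A second expansion handles both step rules at once. No roots, convergent subsequences of iterates, or limits of sets are needed, and no result of [7] is assumed. The same two inequalities give the rate of convergence, which was left open in [7].

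The ideas have the following sources. Halving a tolerance goes back to Zoutendijk [11]; rates for his methods were studied by Pironneau and Polak [8]. Estimating a step separately on and off the nearly extreme points is standard and is also done in [7, Theorem 4]. Our inequality (4.2) combines the gap bound of Frank and Wolfe [5] with the principle, familiar from Dem'yanov and Malozemov [3], that an $\varepsilon$-stationary point of a convex maximum function is $\varepsilon$-optimal. For related analyses of other nonsmooth methods see [1, 4, 9]. Our contribution is to show how little of Opfer's argument is needed once such a bound is used.

Throughout, $B$ is a compact metric space and $H$ is a unitary space with inner product $\langle\,,\rangle$ and norm $|\cdot|$. The space $C(B,H)$ of continuous functions carries the norm $\|x\|_\infty=\max_{t\in B}|x(t)|$. We fix $f\in C(B,H)$, a finite-dimensional subspace $F\subset C(B,H)$ with an arbitrary norm $\|\cdot\|$, and a nonempty closed convex set $V\subset F$. A best approximation is an element of $V$ which attains

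$$\rho_V(f)=\inf_{v\in V}\|f-v\|_\infty. \tag{1.1}$$

## 2. An Estimate for the Step Length

In the following theorem $r$ stands for an error function and $d$ for a direction.

**Theorem 1.** *Let $r,d\in C(B,H)$ with $\rho=\|r\|_\infty\le K$ and $\|d\|_\infty\le K$. Let $\delta,\mu>0$, and suppose that*

$$\operatorname{Re}\langle r(t),d(t)\rangle\ge\mu\qquad\text{whenever}\quad |r(t)|^2\ge\rho^2-\delta. \tag{2.1}$$

*If $0<\theta<1$ and $0\le\lambda\le(1-\theta)\min(\delta,\mu)/(4K^2)$, then $\lambda<1$ and*

$$\|r-\lambda d\|_\infty^2\le\rho^2-2\theta\lambda\mu,\qquad \|r-\lambda d\|_\infty\le\rho-\theta\lambda\mu/\rho. \tag{2.2}$$

*Proof.* At a maximum point of $|r|$, condition (2.1) gives $\rho>0$ and $\mu\le K^2$. Hence $\lambda<1$. Everywhere on $B$ we have

$$|r|^2-2\lambda\operatorname{Re}\langle r,d\rangle\le\rho^2-2\lambda\mu.$$

Where $|r|^2\ge\rho^2-\delta$ this follows from (2.1). Elsewhere the left side is at most $\rho^2-\delta+2\lambda K^2\le\rho^2-2\lambda K^2$.

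Adding $\lambda^2|d|^2\le2(1-\theta)\lambda\mu$ gives the first inequality of (2.2). The second follows from the first because $x\le(x^2+\rho^2)/(2\rho)$ for real $x$. ∎

*Remark.* Although we shall not need them, the existence statements of [7, Theorems 1 and 2] follow as well. They require (2.2) for small $\lambda>0$ when $\operatorname{Re}\langle r,d\rangle\ge\mu$ is known only where $|r|=\rho$. Choose $\mu'\in\,]\theta\mu,\mu[$. On the compact set where $\operatorname{Re}\langle r,d\rangle\le\mu'$ we have $|r|^2<\rho^2-\delta$ for some $\delta>0$. Now apply Theorem 1 with $\mu'$ and $\theta\mu/\mu'$ in place of $\mu$ and $\theta$.

## 3. The Descent Algorithms

We recall the algorithms of [7, Section 3]. Start with any $u_1\in V$ and $\delta_1>0$. Given $u_j$ and $\delta_j$, put

$$\rho_j=\|f-u_j\|_\infty,\qquad E_j=\{t\in B:|f(t)-u_j(t)|^2\ge\rho_j^2-\delta_j\}, \tag{3.1}$$

$$\mu_j=\max_{v\in V,\ \|v-u_j\|\le1}\ \min_{t\in E_j}\operatorname{Re}\langle f(t)-u_j(t),\,v(t)-u_j(t)\rangle. \tag{3.2}$$

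The number $\mu_j$ measures the violation of Kolmogorov's criterion on $E_j$. The maximum exists by compactness, and the choice $v=u_j$ shows that $\mu_j\ge0$. Let $v_j$ be any maximizer and put $d_j=v_j-u_j$.

If $\mu_j=0$, put $\lambda_j=0$. Otherwise let $\lambda_j$ be the largest $\lambda\in[0,1]$ satisfying the chosen one of the following two rules.

*Rule 1.*

$$\|f-u_j-\lambda d_j\|_\infty^2\le\rho_j^2-\lambda\mu_j. \tag{3.3}$$

*Rule 2.* With a parameter $\theta_j\in\,]0,1[$,

$$\|f-u_j-\lambda d_j\|_\infty\le\rho_j-\lambda M_j,\qquad M_j=\theta_j\mu_j/\rho_j. \tag{3.4}$$

Under Rule 1 we set $\theta_j=\tfrac12$. The next iterate and tolerance are

$$u_{j+1}=u_j+\lambda_jd_j\in V,\qquad \delta_{j+1}=\begin{cases}\delta_j/2&\text{if }\mu_j\le\delta_j,\\ \delta_j&\text{if }\mu_j>\delta_j.\end{cases} \tag{3.5}$$

Three comments relate this description to [7].

(a) By convexity, the solutions $\lambda\in[0,1]$ of either rule form a closed interval containing $0$. Formulas (2.12) and (2.20) of [7] compute its right end point $\lambda_j$ by solving a quadratic inequality for each $t$.

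(b) Case II of [7] is the case $\mu_j=0$. There the algorithm stops if, in addition, $|f-u_j|=\rho_j$ on all of $E_j$. Our recursion then repeats $u_j$ forever, so termination needs no separate treatment.

(c) For Rule 2, [7] allows any $M_j\in\,]0,\mu_j/\rho_j[$ in a single step. It does not say how $M_j$ is to vary with $j$, and it omits the convergence argument for this rule. Some restriction is unavoidable, and Section 5.1 shows that (4.1) below is the weakest possible one on a prescribed sequence $\{\theta_j\}$.

## 4. Convergence Behavior

**Theorem 2.** *Use Rule 1, or use Rule 2 with*

$$\sum_{j=1}^\infty\theta_j(1-\theta_j)=\infty, \tag{4.1}$$

*for instance with constant $\theta_j$. Then $\delta_j\to0$ and $\rho_j\to\rho_V(f)$. The sequence $\{u_j\}$ has accumulation points, and each of them is a best approximation of $f$ from $V$.*

*Proof.* Both rules give $\rho_{j+1}^2\le\rho_j^2-\theta_j\lambda_j\mu_j$; for Rule 2 use $\rho_{j+1}^2\le\rho_j\rho_{j+1}$. So all $u_j$ lie in the compact set $S=\{v\in V:\|f-v\|_\infty\le\rho_1\}$, which also contains a best approximation $u^*$. The numbers

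$$e_j=\rho_j^2-\rho_V(f)^2$$

are nonnegative and nonincreasing. Since all norms on $F$ are equivalent, there is a $K\ge1$ which bounds $\rho_j$, $\|d_j\|_\infty$, and $\|u^*-u_j\|$ for all $j$.

(I) *If $\delta_j$ is halved, then $e_j$ is small.* On $E_j$ we have

$$2\operatorname{Re}\langle f-u_j,u^*-u_j\rangle=|f-u_j|^2-|f-u^*|^2+|u^*-u_j|^2\ge e_j-\delta_j.$$

The element $v=u_j+(u^*-u_j)/K$ is admissible in (3.2), and $\mu_j\le\delta_j$. Therefore

$$e_j\le\delta_j+2K\mu_j\le(2K+1)\delta_j. \tag{4.2}$$

(II) *If $\delta_j$ is kept, then $e_j$ drops.* Here $\mu_j>\delta_j$, so Theorem 1 with $r=f-u_j$ and $d=d_j$ gives $\lambda_j\ge(1-\theta_j)\delta_j/(4K^2)$. Therefore

$$e_j-e_{j+1}\ge\theta_j\lambda_j\mu_j\ge\theta_j(1-\theta_j)\,\delta_j^2/(4K^2). \tag{4.3}$$

If $\delta_j$ were eventually constant, summing (4.3) would give $e_j\to-\infty$. Hence it is halved infinitely often. Thus $\delta_j\to0$, and (4.2) holds for infinitely many $j$. As $e_j$ is monotone, $e_j\to0$.

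Accumulation points exist because $S$ is compact. By continuity of the norm, each has distance $\rho_V(f)$ from $f$. ∎

This completes the proof of Opfer's theorem. The rate follows from the same two inequalities by the usual device of taking reciprocals.

**Theorem 3.** *For every run of either rule there is a constant $C$ such that*

$$\rho_j^2-\rho_V(f)^2\le C\Big/\sum_{k<j}\theta_k(1-\theta_k),\qquad j\ge2. \tag{4.4}$$

*In particular, if $f\notin V$, then $\rho_j-\rho_V(f)=O(1/j)$ under Rule 1, and under Rule 2 with constant $\theta_j$.*

*Proof.* Parts (I) and (II) did not use (4.1). Put $L=\max(e_1/\delta_1,\,4K+2)$. Then $e_j\le L\delta_j$ for all $j$, by induction: use (4.2) when $\delta_j$ is halved, and $e_{j+1}\le e_j$ when it is kept.

Let $\Phi_j=e_j+\delta_j$ and $c=\min(1/\delta_1,\,1/(4K^2))$. Every step lowers $\Phi_j$ by at least $c\,\theta_j(1-\theta_j)\delta_j^2$. This is (4.3) when $\delta_j$ is kept, and otherwise the decrease is at least $\delta_j/2$. Since $\Phi_j\le(L+1)\delta_j$,

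$$\frac1{\Phi_{j+1}}-\frac1{\Phi_j}\ge\frac{\Phi_j-\Phi_{j+1}}{\Phi_j^2}\ge\frac{c\,\theta_j(1-\theta_j)}{(L+1)^2}.$$

Summation gives (4.4) with $C=(L+1)^2/c$. If $f\notin V$, then $\rho_j-\rho_V(f)\le e_j/(2\rho_V(f))$. ∎

## 5. Examples

These examples serve only to show that the results are sharp. In both, $B$ is a single point, $F=H=\mathbb C$, and $\|z\|=|z|/2$. The set $V$ lies in the unit disk, so the constraint $\|v-u_j\|\le1$ always holds.

### 5.1. *Condition* (4.1) *Cannot Be Weakened*

Let $f=i$ and $V=[-1,1]$, so that $0$ is the only best approximation. Use Rule 2 with any sequence for which $\sum\theta_j(1-\theta_j)<\infty$. Write $u_j=\sinh a_j$, so that $\rho_j=\cosh a_j$.

If $a_j>0$, then $v_j=-1$, and a new point $\sinh b$ with $b<a_j$ satisfies (3.4) exactly when

$$\theta_j\tanh a_j\le\frac{\cosh a_j-\cosh b}{\sinh a_j-\sinh b}=\tanh\frac{a_j+b}{2}.$$

By symmetry we obtain, for every sign of $a_j$,

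$$a_{j+1}=2\operatorname{artanh}(\theta_j\tanh a_j)-a_j. \tag{5.1}$$

For $a_j\ne0$ this says that $a_{j+1}=(2s-1)a_j$, where $0<s<1$ and $\tanh(s|a_j|)=\theta_j\tanh|a_j|$. On $[0,|a_j|]$ the function $\tanh$ is concave, which gives $s\le\theta_j$. Its derivative there lies in $[\frac12,1]$, which gives $1-s\le2(1-\theta_j)$. Hence

$$a_{j+1}^2=\bigl(1-4s(1-s)\bigr)a_j^2\ge\bigl(1-8\theta_j(1-\theta_j)\bigr)a_j^2.$$

So $|a_j|$ stays bounded away from zero unless some $a_j$ vanishes. The maps in (5.1) are real analytic and nonconstant, so this exception occurs for at most countably many starting points. For all other starting points, no accumulation point is a best approximation.

### 5.2. *The Order $1/j$ Cannot Be Improved for Rule 1*

We use the zigzagging of the Frank–Wolfe method described by Canon and Cullum [2]. Let $f=-i$ and let $V$ be the triangle with vertices $-1,1,i$, so that $\rho_V(f)=1$. Write $u_j=x_j+iy_j$ and start at $u_1=(1+i)/10$. From $\rho_j\le\rho_1$ we get $|x_j|\le\frac12$.

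We show by induction that $0<|x_j|\le3y_j$ and $y_j\le\frac1{10}$. If this holds for $j$, then $v_j=-\operatorname{sgn}x_j$, and Rule 1 gives

$$\lambda_j=\frac{\mu_j}{|d_j|^2}=\frac{|x_j|(1+|x_j|)+y_j(1+y_j)}{(1+|x_j|)^2+y_j^2}\le5y_j\le\frac12.$$

Thus $y_{j+1}=(1-\lambda_j)y_j\in\,]0,\frac1{10}]$. This step also makes $\operatorname{Re}\langle f-u_{j+1},v_j-u_{j+1}\rangle=0$, whence

$$|x_{j+1}|(1-|x_{j+1}|)=y_{j+1}(1+y_{j+1}).$$

It follows that $0<|x_{j+1}|\le3y_{j+1}$, which completes the induction.

Finally, $1/y_{j+1}\le(1+2\lambda_j)/y_j\le1/y_j+10$, and so

$$\rho_j-\rho_V(f)\ge y_j\ge\frac1{10j}\qquad\text{for all }j.$$
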